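# A Short Existence Proof for Optimal Duct Flows with a Shock

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cliff, Heinkenschloss and Shenoy proved, under two inequalities on the data, that there is a duct whose steady one-dimensional flow with a shock best matches a given square integrable velocity. In their problem the inflow is supersonic, the outflow is subsonic, and the logarithmic derivative of the area lies between two nonnegative constants. We give a simpler proof of this theorem. The classical area–velocity relation turns the problem into the minimization of a continuous function on a compact set, with no weak convergence and no passage to the limit in a differential equation. We also reprove Fréchet differentiability, for nonvanishing velocities and a continuous target, and the unique solvability of the linearized and adjoint equations at nonsonic points satisfying their nondegeneracy condition.

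**Key words** Optimal control, duct flow, shock fitting, existence of minimizers.

**AMS subject classifications** 49J15, 49K15, 76N25

## 1 Introduction

In a duct of cross section $A(x)$, $0\le x\le1$, a steady inviscid gas with density $\rho$, velocity $u$, pressure $p$ and specific total energy $E$ obeys

$$(\rho uA)_x=0,\qquad ((\rho u^2+p)A)_x=pA_x,\qquad ((\rho E+p)uA)_x=0.$$

For a perfect gas with ratio of specific heats $\gamma>1$ and total enthalpy $H>0$, Frank and Shubin [3] reduced this system to

$$(f(u))_x+g(u,q)=0,\qquad q=A_x/A, \tag{1.1}$$

where $\bar\gamma=(\gamma-1)/(\gamma+1)$, $\bar H=2H\bar\gamma$, and

$$f(u)=u+\bar H/u,\qquad g(u,q)=-q\,h(u),\qquad h(u)=\bar H/u-\bar\gamma u .$$

The design problem is to choose $q$, within given nonnegative bounds, so that a flow with one shock comes as close as possible in $L^2$ to a target $u^d$.

Cliff, Heinkenschloss and Shenoy [2] analyzed this problem with the shock position as a state variable. Our main subject is their theorem on the existence of an optimal control [2, Theorem 3.2], which is contained in Theorem 3.1 below. Their proof is the only earlier one we know. It bounds the velocities and their derivatives, and extracts uniformly convergent states and weak-* convergent controls from a minimizing sequence. It then recovers the control bounds by a measure argument and passes to the limit in a nonlinear integral equation.

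We replace these steps by one observation. On each side of the shock the velocity is a fixed continuous function of the logarithm of the area, and the admissible logarithms form a compact set. All that remains of the state equation is one scalar condition, which defines a closed subset.

Both ingredients are old. The area–velocity relation is classical [1]. It was used in [3] to construct the flow in a given duct, and it is recalled in [2, (2.8)], but the limit argument of [2] does not use it. Compactness of a family of Lipschitz shapes is a standard tool in shape optimization [5, 6]. Giles and Pierce [4] used the conserved quantities of duct flow to obtain closed-form adjoints for the full Euler system, and Schütz et al. [7] analyzed the resulting condition at the shock.

Sections 2 and 3 contain the complete existence proof. Sections 4 and 5 treat the two companion results of [2], on differentiability and on Lagrange multipliers. There a Banach algebra argument replaces the remainder estimates, while the linear theory is a condensed form of the argument in [2]. One uniform estimate in [2] needs an additional hypothesis; see Remark 4.3. We do not consider the discretized problem.

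## 2 The Flow in a Given Duct

Let $u_*=\sqrt{\bar H}$ be the sonic speed and let $I=(0,\sqrt{2H})$. On $I$ the function $h$ is positive and decreasing, and $f$ has a strict minimum at $u_*$. As in [2], the boundary data are assumed throughout to satisfy

$$\bar H/\sqrt{2H}<u_{\rm out}<u_*<u_{\rm in}<\sqrt{2H}. \tag{2.1}$$

Following [2], we parametrize the two sides of a shock at $x_s$ by

$$X_L(\xi)=x_s\xi,\qquad X_R(\xi)=1-(1-x_s)\xi,\qquad 0\le\xi\le1,$$

and put $u_i=u\circ X_i$, $q_i=q\circ X_i$ for $i=L,R$. The physical velocity is recovered from

$$u(x)=u_L\Big(\frac{x}{x_s}\Big)\ \text{ for }x<x_s,\qquad u(x)=u_R\Big(\frac{1-x}{1-x_s}\Big)\ \text{ for }x>x_s. \tag{2.2}$$

Let $\sigma_L=x_s$ and $\sigma_R=x_s-1$, and let a prime denote $d/d\xi$. The state equations are

$$(f(u_i))'+\sigma_i\,g(u_i,q_i)=0\quad\text{a.e. in }[0,1],\qquad i=L,R, \tag{2.3}$$

$$u_L(0)=u_{\rm in},\qquad u_R(0)=u_{\rm out},\qquad f(u_L(1))=f(u_R(1)). \tag{2.4}$$

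Solutions are understood to be absolutely continuous and without zeros.

The area–velocity relation is expressed by the function

$$\Phi(u)=-\ln u-\frac{\ln(2H-u^2)}{\gamma-1},\qquad u\in I.$$

Differentiation gives $\Phi_u=f_u/h$. Hence, while $u_i$ stays in $I$, equation (2.3) is equivalent to

$$(\Phi(u_i))'=\sigma_iq_i. \tag{2.5}$$

The function $\Phi$ decreases strictly on $(0,u_*]$, increases strictly on $[u_*,\sqrt{2H})$, and tends to $+\infty$ at both ends of $I$. Let $U_R$ and $U_L$ be the inverses of the decreasing and the increasing branch, each extended by the value $u_*$ to arguments below $\Phi(u_*)$. Then $U_L,U_R:\mathbb R\to I$ are continuous, and they are smooth on $(\Phi(u_*),\infty)$.

**Lemma 2.1** *Let $x_s\in[0,1]$, let $q_L,q_R\in L^\infty(0,1)$ be nonnegative, and put $P_i(\xi)=\int_0^\xi q_i$. Then $(u_L,u_R)$ solves (2.3), (2.4) if and only if*

$$u_L=U_L\big(\Phi(u_{\rm in})+x_sP_L\big),\qquad u_R=U_R\big(\Phi(u_{\rm out})-(1-x_s)P_R\big) \tag{2.6}$$

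*and*

$$u_L(1)\,u_R(1)=\bar H. \tag{2.7}$$

*In that case $u_L$ and $u_R$ are Lipschitz continuous.*

**Proof:** Let $(u_L,u_R)$ be a solution. By (2.5), $\Phi(u_i)=\Phi(u_i(0))+\sigma_iP_i$ until $u_i$ leaves $I$. The right side is bounded, so $u_i$ never leaves $I$.

Since $\Phi(u_L)\ge\Phi(u_{\rm in})>\Phi(u_*)$, the function $u_L$ never equals $u_*$. Thus $f(u_R(1))=f(u_L(1))>f(u_*)$, and so $u_R(1)\ne u_*$. Since $\Phi(u_R)\ge\Phi(u_R(1))>\Phi(u_*)$, the function $u_R$ never equals $u_*$ either. By continuity $u_R<u_*<u_L$, which gives (2.6). The identity $f(v)-f(w)=(v-w)(1-\bar H/(vw))$ gives (2.7).

Conversely, assume (2.6) and (2.7). Then $u_L\ge u_{\rm in}>u_*$. Also $u_R$ is nondecreasing, so $u_R\le\bar H/u_L(1)<u_*$. Both arguments in (2.6) therefore range over compact subsets of $(\Phi(u_*),\infty)$. Hence the $u_i$ are Lipschitz and satisfy (2.5) and (2.4). $\square$

## 3 The Design Problem

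Fix $u^d\in L^2(0,1)$ and constants $0\le q_{\rm low}\le q_{\rm upp}$. A point $(u_L,u_R,x_s,q_L,q_R)$ is *feasible* if it satisfies (2.3), (2.4) and

$$0\le x_s\le1,\qquad q_{\rm low}\le q_L,q_R\le q_{\rm upp}\quad\text{a.e.} \tag{3.1}$$

The design problem is to minimize, over all feasible points,

$$J=\frac{x_s}2\int_0^1(u_L-u^d\circ X_L)^2d\xi+\frac{1-x_s}2\int_0^1(u_R-u^d\circ X_R)^2d\xi. \tag{3.2}$$

A term with a zero prefactor is read as zero. Thus $J=\frac12\int_0^1(u-u^d)^2dx$, with $u$ given by (2.2).

**Theorem 3.1** *Assume (2.1).*

*(i) If there is a feasible point, then the design problem has a solution.*

*(ii) There is a feasible point, and hence a solution, if for some $x_s\in(0,1)$ and $\bar u\in(u_{\rm in},\bar H/u_{\rm out})$*

$$q_{\rm low}\le\min\left\{\frac{(1-\bar H/u_{\rm in}^2)(\bar u-u_{\rm in})}{x_s\,h(u_{\rm in})},\ \frac{(\bar u^2/\bar H-1)(\bar H/\bar u-u_{\rm out})}{(1-x_s)\,h(u_{\rm out})}\right\}, \tag{3.3}$$

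$$q_{\rm upp}\ge\max\left\{\frac{(1-\bar\gamma)(\bar u-u_{\rm in})}{x_s\,h(\bar u)},\ \frac{(\bar H/u_{\rm out}^2-1)(\bar H/\bar u-u_{\rm out})}{(1-x_s)\,h(\bar H/\bar u)}\right\}. \tag{3.4}$$

**Proof:** (i) Let $\mathcal K$ be the set of functions on $[0,1]$ that vanish at $0$ and have all difference quotients in $[q_{\rm low},q_{\rm upp}]$. These are exactly the primitives $P_i$ of the controls allowed by (3.1). The set $\mathcal K$ is closed and uniformly Lipschitz, so it is compact in $C[0,1]$ by the Arzelà–Ascoli theorem.

Since $U_L$ and $U_R$ are continuous, (2.6) defines a continuous map $(P_L,P_R,x_s)\mapsto(u_L,u_R)$ from $\mathcal K^2\times[0,1]$ into $C[0,1]^2$. By Lemma 2.1, the feasible points correspond to the subset $F$ on which (2.7) holds. This subset is closed, hence compact.

Along a convergent sequence in $F$, the velocities (2.2) converge to the velocity of the limit point at every $x$ other than its shock position. As $0<u<\sqrt{2H}$, dominated convergence shows that $J$ is continuous on $F$. So $J$ attains its minimum if $F$ is nonempty.

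(ii) By (2.1), $u_{\rm out}<\bar H/\bar u<u_*<u_{\rm in}<\bar u<\sqrt{2H}$. Take the constant controls

$$q_L=\frac{\Phi(\bar u)-\Phi(u_{\rm in})}{x_s}=\frac1{x_s}\int_{u_{\rm in}}^{\bar u}\frac{f_u}{h}\,du,\qquad q_R=\frac{\Phi(u_{\rm out})-\Phi(\bar H/\bar u)}{1-x_s}=\frac1{1-x_s}\int_{u_{\rm out}}^{\bar H/\bar u}\frac{-f_u}{h}\,du .$$

Then (2.6) gives $u_L(1)=\bar u$ and $u_R(1)=\bar H/\bar u$, so (2.7) holds. In the first integral $1-\bar H/u_{\rm in}^2\le f_u\le1-\bar\gamma$. In the second, $\bar u^2/\bar H-1\le-f_u\le\bar H/u_{\rm out}^2-1$. Since $h$ is positive and decreasing, $q_L$ lies between the first entries in (3.3) and (3.4), and $q_R$ lies between the second entries. Thus (3.1) holds. $\square$

**Remark 3.2** Part (ii) is [2, Theorem 3.2], and the elementary bounds on $f_u$ and $h$ are the ones used there. In our copy of the report, the factor $\bar H/u_{\rm out}^2-1$ in (3.4) appears without the square. This must be a misprint. For $\gamma=1.4$, $\bar H=0.25$, $u_{\rm in}=0.6$, $u_{\rm out}=0.3$ the unsquared factor is negative. Taking $q_{\rm low}=0$ and $\bar u$ near $u_{\rm in}$ would then allow arbitrarily small $q_{\rm upp}$. But for small $q_{\rm upp}$, (2.6) keeps $u_L(1)u_R(1)$ near $0.18$, so (2.7) fails.

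The same formulas show exactly when a solution exists.

**Corollary 3.3** *Under (2.1), the design problem has a solution if and only if*

$$u_{\rm in}u_{\rm out}\le\bar H,\qquad \Phi(u_{\rm out})-\Phi(\bar H/u_{\rm in})\le q_{\rm upp},\qquad q_{\rm low}\le\Phi(\bar H/u_{\rm out})-\Phi(u_{\rm in}).$$

**Proof:** For $u_{\rm in}\le v\le\bar H/u_{\rm out}$ put $\alpha(v)=\Phi(v)-\Phi(u_{\rm in})\ge0$ and $\beta(v)=\Phi(u_{\rm out})-\Phi(\bar H/v)\ge0$. At a feasible point, $v=u_L(1)$ lies in this range and

$$\alpha+\beta=x_sP_L(1)+(1-x_s)P_R(1)\in[q_{\rm low},q_{\rm upp}].$$

Conversely, if $\alpha+\beta\in[q_{\rm low},q_{\rm upp}]$ at some $v$, then $q_L=q_R=\alpha+\beta$ and any $x_s\in[0,1]$ with $x_s(\alpha+\beta)=\alpha$ give a feasible point. Finally,

$$(\alpha+\beta)_v=f_u(v)\big(1/h(v)-1/h(\bar H/v)\big)>0,$$

so $\alpha+\beta$ has range $[\beta(u_{\rm in}),\alpha(\bar H/u_{\rm out})]$. The three inequalities say that some $v$ is available and that this range meets $[q_{\rm low},q_{\rm upp}]$. Now apply Theorem 3.1(i). $\square$

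## 4 Fréchet Differentiability

We now regard $y=(u_L,u_R,x_s)\in\mathcal U=(W^{1,\infty})^2\times\mathbb R$ and $q=(q_L,q_R)\in\mathcal Q=(L^\infty)^2$ as independent variables, so points need not be feasible. All function spaces are over $[0,1]$. The residual of the state equations is

$$C(y,q)=\begin{pmatrix}(f(u_L))'+\sigma_Lg(u_L,q_L)\\ (f(u_R))'+\sigma_Rg(u_R,q_R)\\ f(u_L(1))-f(u_R(1))\\ u_L(0)-u_{\rm in}\\ u_R(0)-u_{\rm out}\end{pmatrix}\in\mathcal C=(L^\infty)^2\times\mathbb R^3 .$$

A target $u^d\in C^{k-1}[0,1]$ is extended to $C^{k-1}(\mathbb R)$, so that (3.2) is defined for all $x_s$.

**Theorem 4.1** *(i) The map $C$ is infinitely Fréchet differentiable on the open set where $u_L$ and $u_R$ have no zeros. Its derivatives are given by formal differentiation.*

*(ii) If $k\ge1$ and $u^d\in C^{k-1}[0,1]$, then $J$ is of class $C^k$ on $\mathcal U$.*

**Proof:** (i) The invertible elements of the commutative Banach algebra $W^{1,\infty}$ are the functions without zeros. By the geometric series, $u\mapsto1/u$ is smooth on them, with derivative $\hat u\mapsto-\hat u/u^2$. All other operations in $C$ are continuous and affine or bilinear.

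(ii) Let $V\in C^k(\mathbb R)$ be a primitive of $u^d$. Define a bounded bilinear form on $W^{1,\infty}\times C[0,1]$ by $B(u,w)=u(1)w(1)-u(0)w(0)-\int_0^1u'w$. Expanding (3.2) and integrating by parts gives

$$J=\frac12\int_0^1(u^d)^2+\frac{x_s}2\int_0^1u_L^2+\frac{1-x_s}2\int_0^1u_R^2-B(u_L,V\circ X_L)+B(u_R,V\circ X_R).$$

The maps $x_s\mapsto V\circ X_i\in C[0,1]$ are of class $C^k$, because $V^{(k)}$ is uniformly continuous on bounded sets. $\square$

This gives the differentiability asserted in [2, Theorems 4.1 and 4.4], with less smoothness of the target.

Call a point *regular* if $u_L$ and $u_R$ avoid the values $0$ and $\pm u_*$. At such a point put

$$g_i=g(u_i,q_i),\qquad a_i=\frac{\sigma_ig_u(u_i,q_i)}{f_u(u_i)},\qquad \psi_i(\xi)=\exp\Big(-\int_\xi^1a_i\Big),\qquad d=\int_0^1(\psi_Lg_L-\psi_Rg_R).$$

The nondegeneracy condition [2, (4.10)] is $d\neq0$.

**Theorem 4.2** *(i) At a regular point, $C_y:\mathcal U\to\mathcal C$ has a bounded inverse if and only if $d\ne0$.*

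*(ii) Suppose that $\|(y,q)\|_{\mathcal U\times\mathcal Q}\le M$, that $|d|\ge\delta>0$, and that $u_L,u_R$ stay at distance at least $\delta$ from $0$ and $\pm u_*$. Then $\|C_y^{-1}\|$ is bounded in terms of $M$, $\delta$, $\gamma$ and $H$.*

**Proof:** Consider the equation $C_y(\hat u_L,\hat u_R,\hat x_s)=(r_L,r_R,r_s,r_{\rm in},r_{\rm out})$, and put $v_i=f_u(u_i)\hat u_i$. The last two rows prescribe $v_i(0)$. The first two read $v_i'+a_iv_i=r_i-\hat x_sg_i$, that is,

$$\psi_i(\xi)v_i(\xi)=\psi_i(0)v_i(0)+\int_0^\xi\psi_i\,(r_i-\hat x_sg_i). \tag{4.1}$$

The third row, $v_L(1)-v_R(1)=r_s$, becomes

$$d\,\hat x_s=\psi_L(0)v_L(0)-\psi_R(0)v_R(0)+\int_0^1(\psi_Lr_L-\psi_Rr_R)-r_s. \tag{4.2}$$

So the equation is uniquely solvable exactly when $d\ne0$.

Under the hypotheses of (ii), $a_i$ and $g_i$ are bounded in $L^\infty$, and $\psi_i^{\pm1}$ and $f_u(u_i)^{\pm1}$ are bounded in $W^{1,\infty}$, in terms of the stated constants. Then (4.2) bounds $\hat x_s$ and (4.1) bounds $\hat u_i$. Every regular point with $d\ne0$ meets these hypotheses for some $M$ and $\delta$, which completes (i). $\square$

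**Remark 4.3** Part (ii) is narrower than [2, Theorem 4.2(ii)], which does not assume the bound $M$. Some such assumption is necessary. At a regular point with $d\neq0$, replace $u_L$ by $u_L^n=u_L+n^{-1}\sin(n^2\xi)$. The velocities converge uniformly and $d$ converges. Yet $\hat y^n=(1/f_u(u_L^n),0,0)$ is unbounded in $\mathcal U$, while $C_y\hat y^n$ is bounded in $\mathcal C$.

Nothing is lost near feasible points, where [2, Corollary 4.3] applies the estimate. At feasible points Lemma 2.1 gives

$$u_{\rm out}\le u_R\le\bar H/u_{\rm in}<u_*<u_{\rm in}\le u_L\le\bar H/u_{\rm out},$$

and $u_i'=\sigma_iq_ih(u_i)/f_u(u_i)$ is uniformly bounded.

## 5 Optimality Conditions

Let $u^d$ be continuous. With $C_L,C_R,C_s$ denoting the first three rows of $C$, the Lagrangian is

$$\mathcal L=J+\int_0^1(\lambda_LC_L+\lambda_RC_R)+\lambda_sC_s .$$

Put $e_L=x_s(u_L-u^d\circ X_L)$ and $e_R=(1-x_s)(u_R-u^d\circ X_R)$. Integration by parts shows that $\mathcal L_y$ vanishes on all directions with $\hat u_L(0)=\hat u_R(0)=0$ if the multipliers solve the adjoint system

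$$f_u(u_i)\lambda_i'=\sigma_ig_u(u_i,q_i)\lambda_i+e_i,\qquad \lambda_L(1)=-\lambda_s,\qquad \lambda_R(1)=\lambda_s, \tag{5.1}$$

$$\int_0^1(\lambda_Lg_L+\lambda_Rg_R)+J_{x_s}=0. \tag{5.2}$$

The first assertion below is [2, Theorem 5.1].

**Theorem 5.1** *Let $u^d$ be continuous. At a regular point with $d\ne0$, the system (5.1), (5.2) has exactly one solution in $(W^{1,\infty})^2\times\mathbb R$. If the point also solves the design problem and $0<x_s<1$, then*

$$\sum_{i=L,R}\int_0^1\sigma_i\lambda_i\,h(u_i)\,(\tilde q_i-q_i)\le0 \tag{5.3}$$

*for all controls $\tilde q_L,\tilde q_R$ obeying (3.1).*

**Proof:** Let $\lambda_L^0,\lambda_R^0$ solve the linear terminal value problems (5.1) for $\lambda_s=0$. Since $\psi_i'=a_i\psi_i$ and $\psi_i(1)=1$, the solution for general $\lambda_s$ is

$$\lambda_L=\lambda_L^0-\lambda_s\psi_L,\qquad\lambda_R=\lambda_R^0+\lambda_s\psi_R .$$

Then (5.2) reads $d\,\lambda_s=J_{x_s}+\int_0^1(\lambda_L^0g_L+\lambda_R^0g_R)$, which determines $\lambda_s$.

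By Theorems 4.1 and 4.2 and the implicit function theorem, $C=0$ defines a smooth map $q\mapsto y(q)$ near the optimal point, with the shock still in $(0,1)$. Along this map $J=\mathcal L$ and the values $u_i(0)$ are fixed. So the derivative of $q\mapsto J(y(q))$ at the optimum is $\mathcal L_q$. The admissible controls form a convex set, and therefore $\mathcal L_q(\tilde q-q)\ge0$. This is (5.3). $\square$

**Remark 5.2** At a feasible point the integrating factors are explicit. There $(h(u_i))'=-a_ih(u_i)$, so $\psi_i=h(u_i(1))/h(u_i)$ and

$$d=h(u_R(1))\int_0^1q_R-h(u_L(1))\int_0^1q_L .$$

Since $h(u_R(1))>h(u_L(1))>0$, the condition $d\ne0$ holds whenever $\int_0^1q_R\ge\int_0^1q_L>0$.

## 6 Conclusions

Once the state equation is integrated, the existence theorem of [2] follows from the compactness of one set of Lipschitz functions. The same formulas give an exact condition for solvability and, at feasible points, a closed form for the nondegeneracy condition. The argument relies on the first integral $\Phi$, and we make no claim for flow models that lack one.
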